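\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Data Offloading for Nonsmooth Convex Federated Learning: Near-Optimal Rates under Massive Parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data offloading lets a federated learning (FedL) system move a small part of its data to a node that can process it freely. We determine what this is worth when many devices can work in parallel and the losses are convex and $L$-Lipschitz, but not necessarily smooth. Suppose that the model lies in a ball of radius $r$ in $\R^d$, that $B$ datapoints are offloaded, and that there are $K$ aggregations, each consisting of parallel tasks of $\tau$ subgradient steps. We show that the optimal worst-case excess loss is $Lr(B+1)^{-1/2}\big(1/K+1/\sqrt{\tau K}\big)$, up to a factor logarithmic in $d$, $B$ and $K$. The upper bound holds in every dimension and uses quasi-polynomially many tasks per aggregation. Polynomially many suffice at the cost of an arbitrarily small power of $B+1$. The lower bound holds when $d$ exceeds a polynomial in $B$, $K$, $\tau$ and the logarithm of the number of tasks, and it allows the offloaded data to be chosen adaptively. In this regime, offloading and aggregation multiply even for $\tau=1$: up to logarithms, they are worth $(B+1)K$ sequential steps of stochastic gradient descent. The main tool is a recycling theorem that needs neither convexity nor smoothness. It shows that a few aggregations can remove almost all statistical trace of the offloaded data from an averaged training pass, so that the same data can be used again as if it were new.
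\end{abstract}

\section{Introduction}
\noindent Phones, vehicles and sensors collect far more data than a network can carry to one place. Federated learning (FedL) trains a model on this data by alternating local updates at the devices with aggregations at a server~\cite{mcmahan}. Both operations are scarce. An aggregation waits for slow links, and a weak device can take only a few steps before the next one is due.

Data offloading supplies a third resource. Wang \emph{et al.}~\cite{wang} proposed to sample a few capable devices and let the others offload datapoints to them. Their experiments indicate that this can replace much of the work of the network. Their analysis bounds the error of one training rule for smooth losses, and leaves a basic question unanswered: \emph{how much aggregation and local processing can $B$ offloaded datapoints replace, if they are used in the best possible way?}

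The question is hardest for nonsmooth losses. Training on the offloaded data alone gives an error of order $1/\sqrt B$. In high dimension, $K$ aggregations of one subgradient step each give $1/\sqrt K$, and adding polynomially many devices does not help~\cite{nemirovski,graph,bubeck}. Running one method after the other gives $1/\sqrt{B+K}$. To do better, the server has to use its datapoints repeatedly. The model then depends on them, and in high dimension their subgradients need no longer represent the network~\cite{feldman,amir}.

We show how to remove this dependence. For convex $L$-Lipschitz losses on a ball of radius $r$, with $\tau$ local steps per task, we obtain the rate
\begin{equation}\label{eq:rate}
\Phi\triangleq\frac{Lr}{\sqrt{B+1}}\left(\frac1K+\frac1{\sqrt{\tau K}}\right)
\end{equation}
up to a logarithmic factor, provided that each aggregation can run quasi-polynomially many tasks. In sufficiently high dimension, no protocol improves on $\Phi$ by more than a constant. These results describe a fundamental limit. The parallelism that our protocol needs is far beyond practical deployments.

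\subsection{Related Work}
Offloading for distributed learning has been optimized under network constraints in~\cite{tu,wang}. Without offloading, the two terms $1/K$ and $1/\sqrt{\tau K}$ are well understood. Lower bounds appear in~\cite{nemirovski,arjevani,graph,scaman} and algorithms in~\cite{lan,scaman}. Highly parallel methods improve on $1/\sqrt K$ in moderate dimension~\cite{duchi,bubeck,carmon}, with bounds that grow polynomially in $d$. Recent complexity results for FedL treat interpolation~\cite{novoselov} and Hessian similarity~\cite{rwang}.

For smooth losses, data held by the server is known to save aggregations. It can serve as a preconditioner~\cite{hendrikx}, or drive variance-reduced steps that consume new samples in each epoch~\cite{lee}. The closest work is that of Jin, Karmarkar, Sidford and Wang~\cite{jin}. They reuse one sample across subproblems by solving each subproblem to high accuracy and adding a little noise. We borrow their idea of masking a small error with noise. If devices can compute exact proximal points, smoothing and their framework already lead to the term $1/(K\sqrt B)$, so we regard the limit $\tau=\infty$ as essentially known. With few local steps, however, a nonsmooth subproblem cannot be solved to high accuracy. Our approach is to compute something else to high accuracy, namely the \emph{expected output of an inaccurate solver}. To our knowledge, no earlier method obtains a multiplicative gain from offloading for bounded $\tau$ without a polynomial loss in $d$.

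Our estimator is a truncated multilinear expansion. Such expansions underlie higher-order influence functions~\cite{robins} and anchored decompositions in numerical integration~\cite{kuo}, and we analyze ours with the Hoeffding--Efron--Stein decomposition~\cite{efron}. Correcting a cheap sequential computation by parallel accurate ones is also the idea of the parareal method~\cite{lions}. The pass that we average is the accelerated variance-reduced epoch of~\cite{zhou}, with inexact gradients in the spirit of~\cite{devolder}.

\subsection{Motivating Toy Example}
Consider a fleet of cars whose datapoints have distribution $P$. Let $\Psi(z_1,z_2)$ be the model obtained after one training step on $z_1$ and another on $z_2$. The server wants the mean $(P\otimes P)\Psi$. Asking the cars takes two aggregations, because the second step starts where the first one ends.

Now let the server hold two batches of $m$ offloaded points, with empirical distributions $\hat P_1$ and $\hat P_2$. Alone, it can compute $(\hat P_1\otimes\hat P_2)\Psi$, whose mean squared error is $O(1/m)$. With one aggregation, it can also run many passes in which a car takes one of the two steps. It can therefore evaluate $\Psi$ against
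\begin{multline*}
P\otimes\hat P_2+\hat P_1\otimes P-\hat P_1\otimes\hat P_2\\
=P\otimes P-(P-\hat P_1)\otimes(P-\hat P_2).
\end{multline*}
The mean squared error is now $O(1/m^2)$. We will see that each further aggregation gains another factor of $m/4$, \emph{however long the pass is}. Eight points per step and logarithmically many aggregations thus make the result almost independent of the offloaded data.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We pose the joint use of sampling, offloading and local updates as a minimax problem (Sec.~\ref{s:model}).
\item We prove a recycling theorem for arbitrary bounded training passes. One offloaded sample serves a whole adaptive sequence of averaged passes (Sec.~\ref{s:recycle}).
\item For convex Lipschitz losses, we attain~\eqref{eq:rate} up to a logarithm with quasi-polynomially many tasks per aggregation. With polynomially many, we lose a further arbitrarily small power of $B+1$ (Sec.~\ref{s:upper}).
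\item We prove a matching lower bound in high dimension, which covers adaptive sampling and offloading (Sec.~\ref{s:lower}).
\end{itemize}

\section{System and Optimization Model}\label{s:model}
\noindent This section describes the learning task, the devices and the network, and then defines the quantity to be determined.

\subsection{Distributed Machine Learning Model}
Each of $N$ devices holds a finite dataset, whose size is known to the server. Let $P$ be the uniform distribution over all datapoints in the network. The loss of a model $w\in\R^d$ on a datapoint $z$ is $f(w,z)$. The goal is to minimize
\[
F(w)\triangleq\E_{z\sim P}f(w,z)\quad\text{over }\W\triangleq\{w:\|w\|\le r\},
\]
where the norm is Euclidean. We write $F^\star$ for the minimum and $\Pi$ for the projection onto $\W$.

\begin{assumption}\label{a:loss}
For every $z$, the function $f(\cdot,z)$ is convex and $L$-Lipschitz on $\R^d$.
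\end{assumption}
No similarity between devices is assumed. Subgradients are given by a fixed measurable rule $s(w,z)\in\partial_w f(w,z)$, which is the same wherever $z$ is processed.

\subsection{Edge Device Model}
Devices have first-order access to their data. A \emph{local step} at $w\in\R^d$ returns $f(w,z)$ and $s(w,z)$ for datapoints $z$ held by the device. A \emph{task} names a device and an arbitrary procedure with at most $\tau\ge1$ adaptive local steps. All of the answers are reported to the server. Our protocol touches only one datapoint per task and keeps no state at the devices.

\subsection{Network and Offloading Model}
There are $K\ge1$ \emph{aggregations}. In each one, the server issues at most $M$ tasks, which run in parallel and cannot see one another. Tasks may start from different models, and several may name the same device. For randomly sampled devices, such repetitions become rare as the network grows, provided that each device holds a vanishing share of the data.

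Outside the aggregations, the server may have any datapoints of its choice \emph{offloaded}, up to $B\ge0$ in total. It then knows $f(\cdot,z)$ and $s(\cdot,z)$ completely for those points. Server computation is free. One may think of the server as including the capable sampled devices of~\cite{wang}, so that $K$ counts only the exchanges with the rest of the network. Unlike~\cite{wang}, we place no topology or privacy restriction on which points can be offloaded.

\subsection{Joint Sampling and Offloading Optimization}
A protocol may be randomized, and ends with a model $\hat w\in\W$. We seek
\[
\mathcal R\triangleq\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \E F(\hat w)-F^\star .
\]
Here $B,K,\tau,M,d,L,r$ are fixed, and the supremum ranges over all finite networks, losses and subgradient rules satisfying Assumption~\ref{a:loss}. The value scales linearly in $Lr$, so \emph{we take $L=r=1$ in all algorithms and proofs}.

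\textbf{Solution overview:} We first describe an ideal process that repeatedly replaces the model by the mean output of a long pass over new data. Sec.~\ref{s:recycle} shows how to imitate any such process with one offloaded sample. Sec.~\ref{s:upper} chooses the pass so that the ideal process converges quickly.

\section{Developing the Recycling Estimator}\label{s:recycle}
\noindent Nothing in this section uses Assumption~\ref{a:loss}.

\subsection{Definitions}
\begin{definition}[Pass]
A pass of length $n$ is a vector-valued function $\Psi(z_1,\dots,z_n)$ with $\|\Psi\|\le2$ that can be computed by visiting $z_1,\dots,z_n$ in order. Each visit is one task, and the server may compute freely between visits. The mean of the pass is $P^n\Psi\triangleq\E\Psi(z_1,\dots,z_n)$ for independent $z_t\sim P$.
\end{definition}

\begin{definition}[Banks and corrected mean]
For each $t\le n$, offload a bank of $m$ points, with all $mn$ points drawn independently from $P$. Let $\hat P_t$ be the empirical distribution of bank $t$. For an integer $J\ge1$, let $\mathcal I$ be the family of subsets of $\{1,\dots,n\}$ of size at most $J$. The corrected mean is
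\begin{equation}\label{eq:corrected}
\hat\Psi\triangleq\sum_{I\in\mathcal I}\Big(\bigotimes_{t\in I}(P-\hat P_t)\otimes\bigotimes_{t\notin I}\hat P_t\Big)\Psi,
\end{equation}
where the factor with index $t$ integrates the argument $z_t$.
\end{definition}

The server estimates $\hat\Psi$ by random \emph{trials}. A trial draws $I$ uniformly from $\mathcal I$, and then $V$ uniformly among the subsets of $I$. It independently draws $z_t\sim P$ for $t\in V$ and $z_t\sim\hat P_t$ for $t\notin V$, and returns
\begin{equation}\label{eq:trial}
|\mathcal I|\,2^{|I|}(-1)^{|I\setminus V|}\,\Psi(z_1,\dots,z_n).
\end{equation}
Let $\tilde\Psi$ be the average of $M$ trials that are independent given the banks.

Only the visits in $V$ need a device, and $|V|\le J$. The $j$-th such visit of every trial can be made in the same aggregation. Hence \emph{$\tilde\Psi$ is computed in $J$ aggregations, whatever the length $n$}.

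\subsection{Upper Bound on the Estimation Error}
\begin{proposition}[Error of the corrected estimator]\label{p:est}
Let $m\ge4$. Every pass $\Psi$ that is independent of the banks and trials satisfies
\begin{equation}\label{eq:alpha}
\E\|\tilde\Psi-P^n\Psi\|^2\le\alpha^2\triangleq\Big(\frac4m\Big)^{J+1}+\frac{4(2n+2)^{2J}}{M}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

The first term does not involve $n$, although~\eqref{eq:corrected} discards almost all of the $2^n$ terms of the exact expansion. The correction cancels every interaction among at most $J$ visits. An interaction among $u>J$ visits is averaged over $m^u$ combinations of bank points, which outweighs its amplification by the correction.

\subsection{Recycling the Offloaded Data}
Consider $T$ epochs. Let $U$ be auxiliary randomness, independent of the banks and trials. In epoch $e$, a pass $\Psi_e$ of length $n$ is chosen as a measurable function of $U$ and the earlier outputs $Y_1,\dots,Y_{e-1}$. Let $\sigma>0$, and let the $\xi_e$ be standard Gaussian vectors, independent of each other and of the preceding randomness. We compare two processes:
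\begin{align*}
\text{ideal:}\quad&Y_e=P^n\Psi_e+\sigma\xi_e,\\
\text{recycled:}\quad&Y_e=\tilde\Psi_e+\sigma\xi_e.
\end{align*}
The recycled process uses new trials in each epoch, but always the same banks.

\begin{theorem}[Recycling]\label{t:recycle}
Let $m\ge4$. The laws of $(U,Y_1,\dots,Y_T)$ in the two processes are within total variation distance $\alpha\sqrt T/(2\sigma)$, with $\alpha$ as in~\eqref{eq:alpha}. Computing all the estimates $\tilde\Psi_e$ takes $mn$ offloaded points and $JT$ aggregations of at most $M$ tasks.
\end{theorem}
\begin{proof}See Appendix~\ref{app:recycle}.\end{proof}

A direct implementation of the $T$ epochs involves $nT$ sequential visits. Theorem~\ref{t:recycle} pays for the factor $n$ by offloading and for the factor $T$ by aggregation.

\section{Device Sampling with Recycled Offloading}\label{s:upper}
\noindent We now choose the pass. Convexity is what allows us to replace the random output of a pass by its mean without losing progress.

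\subsection{Local Update}
For $\gamma>0$, define the Moreau envelopes
\[
h(y,z)\triangleq\min_u\Big\{f(u,z)+\frac{\|u-y\|^2}{2\gamma}\Big\},
\]
and let $H(y)\triangleq\E_{z\sim P}h(y,z)$. It is standard that $h(\cdot,z)$ is convex, $1$-Lipschitz and $\beta$-smooth with $\beta\triangleq1/\gamma$, and that $f-\gamma/2\le h\le f$.

Set $q\triangleq\max\{1,\lfloor\tau/2\rfloor\}$. Given $y$ and $z$, start from $g_0=0$ and compute, for $j=1,\dots,q$,
\begin{equation}\label{eq:local}
u_j=y-\gamma g_{j-1},\qquad g_j=\frac{(j-1)g_{j-1}+2s(u_j,z)}{j+1}.
\end{equation}
Call the result $g(y,z)\triangleq g_q$. This is subgradient descent on the problem defining $h$. The following guarantee is of a known primal--dual type~\cite{bach}, and we prove it for completeness.

\begin{proposition}[Accuracy of the local update]\label{p:local}
Let $\delta\triangleq16\gamma/\tau$. For all $w,y,z$, we have $\|g(y,z)\|\le1$ and
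\begin{equation}\label{eq:minorant}
h(w,z)\ge h(y,z)+\ip{g(y,z)}{w-y}-\delta .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\subsection{Training Procedure}
Fix an integer $m\ge8$, and put
\begin{equation}\label{eq:params}
\begin{gathered}
\Gamma\triangleq4d(B+1)^2K^7,\qquad J\triangleq\Big\lceil\frac{\log\Gamma}{\log(m/4)}\Big\rceil,\\
M_0\triangleq4\Gamma(2B+4)^{2J}.
\end{gathered}
\end{equation}
Assume $M\ge M_0$. The pass length and the number of epochs are
\[
n=\max\Big\{1,\Big\lfloor\frac B{m+1}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac K{J+1}\Big\rfloor .
\]

\textbf{Initialization:} If $B>m$, offload $n$ banks of $m$ points, and $n$ further independent points. On the latter, run $n$ steps of projected stochastic subgradient descent from $0$ with step size $1/\sqrt n$. Let $w_0$ be the average of the query points. If $B\le m$, so that $n=1$, offload nothing and set $w_0=0$. In both cases,
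\begin{equation}\label{eq:warm}
\E F(w_0)-F^\star\le1/\sqrt n .
\end{equation}
If $T=0$, output $w_0$. Otherwise set $v_0=0$ and
\[
\gamma=\frac1{T\sqrt{n(1+T/\tau)}},\quad\nu=\frac1{T^2\sqrt n},\quad\sigma=\frac{\nu}{\sqrt{2d}} .
\]

\textbf{Epoch $e=1,\dots,T$:} Write $\bar w=w_{e-1}$ and $\theta=\theta_e\triangleq2/(e+3)$.
\begin{enumerate}
\item In one aggregation, compute the average $\mu$ of $g(\bar w,z)$ over $M$ new independent points $z\sim P$.
\item Define a pass as follows. Start from $x_0=v_{e-1}$, and for $t=1,\dots,n$ let
\begin{align*}
y_t&=\theta x_{t-1}+(1-\theta)\bar w,\\
G_t&=g(y_t,z_t)-g(\bar w,z_t)+\mu,\\
x_t&=\Pi\big(x_{t-1}-\tfrac{\gamma}{5\theta}G_t\big).
\end{align*}
If $\tau=1$, use $G_t=g(y_t,z_t)$ instead. The output is
\[
\Psi_e=\Big(x_n,\ \frac\theta n\sum_{t=1}^nx_t+(1-\theta)\bar w\Big)\in\W^2 .
\]
\item Compute $Y_e=\tilde\Psi_e+\sigma\xi_e$, and let $(v_e,w_e)$ be its projection onto $\W^2$. If $B\le m$, take for $\tilde\Psi_e$ the average of $\Psi_e(z)$ over $M$ new independent points.
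\end{enumerate}
The output is $\hat w=w_T$. Every visit takes at most $\tau$ local steps. The protocol uses at most $B$ offloaded points and at most $T(J+1)\le K$ aggregations.

\subsection{Upper Bound on Convergence}
\begin{theorem}[Excess loss with recycled offloading]\label{t:upper}
Under Assumption~\ref{a:loss}, let $m\ge8$ and $M\ge M_0$, with $J$ and $M_0$ as in~\eqref{eq:params}. For an absolute constant $C$, the protocol satisfies
\[
\E F(\hat w)-F^\star\le CLr\sqrt{\frac m{B+1}}\left(\frac JK+\sqrt{\frac J{\tau K}}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The bank size $m$ trades accuracy against parallelism.

\begin{corollary}[Two levels of parallelism]\label{c:two}
Let $\Phi$ and $\Gamma$ be as in~\eqref{eq:rate} and~\eqref{eq:params}.
\begin{enumerate}
\item With $\Gamma^{O(\log(B+2))}$ tasks per aggregation, $\mathcal R=O(\Phi\log\Gamma)$.
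\item For each $c\in(0,1]$, with $\Gamma^{O(1/c)}$ tasks per aggregation, $\mathcal R=O\big((B+1)^{c/2}\,\Phi\log\Gamma\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We always have $J\le\lceil\log_2\Gamma\rceil$. For the first part, take $m=8$. For the second, take $m=\lceil8(B+2)^c\rceil$. Then $m/4\ge(2B+4)^c$ and $(m/4)^{J-1}<\Gamma$, so $M_0\le4(2B+4)^2\Gamma^{1+2/c}$.
\end{proof}

\section{Limits of Smart Sampling and Offloading}\label{s:lower}
\noindent Our protocol samples uniformly and offloads only once, before training. A smarter server could first survey the network and then offload the most informative points. In the worst case, this gains little.

\begin{theorem}[Lower bound for all protocols]\label{t:lower}
There is an absolute constant $C'$ such that, if
\begin{equation}\label{eq:dim}
d\ge C'(B+1)^2(\tau K)^4\log\big(2M(B+1)\tau K\big),
\end{equation}
then $\mathcal R\ge\Phi/256$.
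\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The proof places the chain constructions of~\cite{nemirovski,arjevani} in independent blocks, as is done for finite sums in~\cite{ws}. Each device holds a single datapoint, so the bound also holds if $B$ whole datasets may be offloaded. Theorem~\ref{t:lower} and Corollary~\ref{c:two} together give our main result.

\begin{corollary}[The value of offloading]\label{c:main}
Suppose that $M\ge4\Gamma(2B+4)^{2\lceil\log_2\Gamma\rceil}$ and that~\eqref{eq:dim} holds. Then
\[
\Phi/256\le\mathcal R\le O(\log\Gamma)\,\Phi .
\]
\end{corollary}

For any $B,K,\tau$, both conditions can be met for all sufficiently large $d$, since~\eqref{eq:dim} involves only $\log M$. In this regime, and up to logarithmic factors, there are three consequences.

First, with one local step per task, excess loss $\epsilon$ is attainable exactly when $(B+1)K\gtrsim(Lr/\epsilon)^2$. It thus suffices to take both $B$ and $K$ of order $Lr/\epsilon$, whereas either resource alone must be of order $(Lr/\epsilon)^2$. Second, local steps help until $\tau$ reaches $K$, and this threshold does not depend on $B$. Third, uniform offloading before training is as good in the worst case as any adaptive selection.

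\section{Conclusion and Future Work}
\noindent For nonsmooth convex losses in high dimension, and with massive parallelism, offloading $B$ datapoints divides the optimal error of FedL by $\sqrt{B+1}$, up to a logarithmic factor. This holds for every number of aggregations and local steps. The reason is that a few aggregations make offloaded data reusable.

We have not determined how much parallelism is necessary. In particular, the rate remains open when $M$ is small compared with $d$, and when all devices must start from one broadcast model. It would also be useful to treat networks in which some datapoints can never be offloaded.

\appendices
\section{Proof of Proposition~\ref{p:est}}\label{app:est}
\noindent By independence, we may treat $\Psi$ as fixed. Choose an orthonormal basis $\phi_0=1,\phi_1,\phi_2,\dots$ of the finite-dimensional space $L^2(P)$, and expand
\[
\Psi(z_1,\dots,z_n)=\sum_{a=(a_1,\dots,a_n)}\psi_a\prod_{t=1}^n\phi_{a_t}(z_t).
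\]
The coefficients $\psi_a$ are vectors, with $\psi_0=P^n\Psi$ and $\sum_a\|\psi_a\|^2\le4$.

For $j\ge1$, put $X_{t,j}=\hat P_t\phi_j$. These variables have mean zero, those with different $t$ are independent, and $\E X_{t,j}X_{t,j'}=\mathbf 1\{j=j'\}/m$. Let $A(a)=\{t:a_t\ne0\}$ and $X_a=\prod_{t\in A(a)}X_{t,a_t}$. It follows that
\begin{equation}\label{eq:orth}
\E X_aX_{a'}=\mathbf 1\{a=a'\}\,m^{-|A(a)|}.
\end{equation}

Apply the term $I$ of~\eqref{eq:corrected} to the basis function indexed by $a$. If $a_t=0$, then $(P-\hat P_t)\phi_{a_t}=0$ and $\hat P_t\phi_{a_t}=1$. Otherwise these two quantities are $-X_{t,a_t}$ and $X_{t,a_t}$. The term therefore equals $(-1)^{|I|}X_a$ if $I\subseteq A(a)$, and zero if not. Hence
\[
\hat\Psi=\sum_ac_{|A(a)|}\,\psi_aX_a,\qquad c_u=\sum_{j=0}^J(-1)^j\binom uj .
\]
We have $c_0=1$. For $u\ge1$, Pascal's rule gives $c_u=(-1)^J\binom{u-1}J$. So $c_u=0$ for $1\le u\le J$, and $|c_u|\le2^{u-1}$ for $u>J$. By~\eqref{eq:orth} and $m\ge4$,
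\[
\E\|\hat\Psi-P^n\Psi\|^2\le4\max_{u>J}\frac{4^{u-1}}{m^u}=\Big(\frac4m\Big)^{J+1}.
\]

Expanding each factor $P-\hat P_t$ in~\eqref{eq:corrected} shows that, given the banks, the trial~\eqref{eq:trial} has mean $\hat\Psi$. Since $|\mathcal I|\le(n+1)^J$, its norm is at most $2(2n+2)^J$. Thus $\tilde\Psi-\hat\Psi$ has conditional mean zero and second moment at most $4(2n+2)^{2J}/M$. Adding the two errors gives~\eqref{eq:alpha}.\hfill$\square$

\section{Proof of Theorem~\ref{t:recycle}}\label{app:recycle}
\noindent Let $Z$ consist of $U$, the banks, and the draws $(I,V,z_1,\dots,z_n)$ of all trials in all epochs. These draws do not depend on the passes, so $Z$ can be generated in advance and has the same law in both processes. Given $Z$ and $Y_1,\dots,Y_{e-1}$, the vector $Y_e$ is Gaussian with covariance $\sigma^2$ times the identity. Its mean is $P^n\Psi_e$ in the ideal process and $\tilde\Psi_e$ in the recycled one.

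By the chain rule, the relative entropy of the ideal law of $(Z,Y_1,\dots,Y_T)$ with respect to the recycled law is
\[
\frac1{2\sigma^2}\sum_{e=1}^T\E_{\mathrm{ideal}}\|\tilde\Psi_e-P^n\Psi_e\|^2 .
\]
The expectation is taken in the \emph{ideal} process. There, $(U,Y_1,\dots,Y_{e-1})$ is independent of the banks and trials, and so is $\Psi_e$. Proposition~\ref{p:est} therefore bounds the relative entropy by $T\alpha^2/(2\sigma^2)$. Pinsker's inequality gives the distance $\alpha\sqrt T/(2\sigma)$, and passing to a marginal cannot increase it. The resource counts follow from the construction of $\tilde\Psi$.\hfill$\square$

\section{Proof of Proposition~\ref{p:local}}\label{app:local}
\noindent We suppress $z$. Let $s_j=s(u_j)$ and $A_j=j(j+1)/2$. By~\eqref{eq:local}, $g_j=A_j^{-1}\sum_{i\le j}i\,s_i$, so $\|g_j\|\le1$. Define $Q_0=0$ and
\[
Q_j(u)=\sum_{i=1}^ji\Big(f(u_i)+\ip{s_i}{u-u_i}+\frac{\|u-y\|^2}{2\gamma}\Big).
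\]
This quadratic has curvature $A_j/\gamma$ in every direction and is minimized at $y-\gamma g_j$. In particular, $u_j$ minimizes $Q_{j-1}$. Consequently,
\[
Q_j(u_j)\ge\min Q_{j-1}+jh(y),\quad\nabla Q_j(u_j)=j(s_j-g_{j-1}).
\]
The gradient has norm at most $2j$, so
\begin{align*}
\min Q_j&=Q_j(u_j)-\frac{\gamma\|\nabla Q_j(u_j)\|^2}{2A_j}\\
&\ge\min Q_{j-1}+jh(y)-4\gamma .
\end{align*}
Summing over $j$ and using $q+1\ge\tau/2$ gives
\[
\min Q_q/A_q\ge h(y)-8\gamma/(q+1)\ge h(y)-\delta .
\]

Let $\ell(u)=A_q^{-1}\sum_{i\le q}i\,(f(u_i)+\ip{s_i}{u-u_i})$. This is an affine minorant of $f$ with slope $g_q$. Its Moreau envelope $\ell-\gamma\|g_q\|^2/2$ is therefore an affine minorant of $h$ with the same slope. The value of that envelope at $y$ is $\min Q_q/A_q$, which proves~\eqref{eq:minorant}.\hfill$\square$

\section{Proof of Theorem~\ref{t:upper}}\label{app:upper}
\noindent In all cases, $n\ge(B+1)/(2m+2)$. If $T=0$, then $K\le J$ and~\eqref{eq:warm} suffices. Assume $T\ge1$, so that $T\ge K/(4J)$.

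Let $U$ consist of the points used for $w_0$ and for the averages $\mu$. We first analyze the ideal process, in which $P^n\Psi_e$ replaces $\tilde\Psi_e$. Let $w^\circ$ minimize $H$ over $\W$.

We use the following fact. If a $\beta$-smooth function $\varphi$ on $\R^d$ has an affine minorant with slope $g$, and the gap between them at $y$ is at most $a$, then
\begin{equation}\label{eq:fact}
\|g-\nabla\varphi(y)\|^2\le2\beta a .
\end{equation}
Indeed, the gap is nonnegative and $\beta$-smooth, and a gradient step of size $1/\beta$ from $y$ lowers it by at least $\|g-\nabla\varphi(y)\|^2/(2\beta)$.

\emph{One visit.} Fix an epoch, its initial state and $\mu$, and run the pass on independent points from $P$. Abbreviate $x=x_{t-1}$, $x^+=x_t$, $y=y_t$ and $G=G_t$. Put $y^+=\theta x^++(1-\theta)\bar w$ and
\[
D_t=\|x-w^\circ\|^2-\|x^+-w^\circ\|^2 .
\]
Smoothness and the optimality condition for the projection give
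\begin{align*}
H(y^+)&\le H(y)+\theta\ip{\nabla H(y)}{x^+-x}\\
&\quad+\tfrac12\beta\theta^2\|x^+-x\|^2,\\
\theta\ip{G}{x^+-w^\circ}&\le\tfrac52\beta\theta^2\big(D_t-\|x^+-x\|^2\big).
\end{align*}
Combine them, and use $\theta\ip{b}{b'}-2\beta\theta^2\|b'\|^2\le\|b\|^2/(8\beta)$ with $b=\nabla H(y)-G$ and $b'=x^+-x$. This yields
\begin{multline}\label{eq:step}
H(y^+)\le H(y)+\theta\ip{G}{w^\circ-x}\\
+\frac{\|G-\nabla H(y)\|^2}{8\beta}+\tfrac52\beta\theta^2D_t .
\end{multline}

We now take the expectation $\E_t$ over $z_t$. Let $\zeta=\mu-\E_zg(\bar w,z)$ if $\tau\ge2$, and $\zeta=0$ if $\tau=1$. Then $\E_tG=\E_zg(y,z)+\zeta$. Define
\[
a(z)=h(\bar w,z)-h(y,z)-\ip{g(y,z)}{\bar w-y}+\delta,
\]
and let $\bar a=\E_za(z)$. The quantity $a(z)\ge0$ is the gap at $\bar w$ of the minorant~\eqref{eq:minorant}. We have $\theta\le1/2$ and
\[
\theta(w^\circ-x)=\theta(w^\circ-y)+(1-\theta)(\bar w-y).
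\]
Using~\eqref{eq:minorant} for the first term and the definition of $\bar a$ for the second,
\begin{multline}\label{eq:linear}
H(y)+\theta\ip{\E_tG}{w^\circ-x}\\
\le\theta H(w^\circ)+(1-\theta)H(\bar w)+\delta-\tfrac12\bar a+\|\zeta\| .
\end{multline}

Apply~\eqref{eq:fact} at $\bar w$ to the minorants with slopes $g(y,z)$ and $g(\bar w,z)$. This gives $\|g(y,z)-g(\bar w,z)\|^2\le4\beta(a(z)+\delta)$. Applying it to $H$ at $y$ gives $\|\E_zg(y,z)-\nabla H(y)\|^2\le2\beta\delta$. For $\tau\ge2$, splitting into variance and squared bias then shows that
\begin{equation}\label{eq:var}
\E_t\|G-\nabla H(y)\|^2\le4\beta\bar a+8\beta\delta+2\|\zeta\|^2 .
\end{equation}
For $\tau=1$, the left side is at most $4$ and $8\beta\delta=128$, so~\eqref{eq:var} holds as well.

Insert~\eqref{eq:linear} and~\eqref{eq:var} into~\eqref{eq:step}. The terms in $\bar a$ cancel. Since $\beta\ge1$ and $\|\zeta\|\le2$, we obtain
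\begin{multline}\label{eq:visit}
\E_tH(y^+)-H(w^\circ)\le(1-\theta)\big(H(\bar w)-H(w^\circ)\big)\\
+\tfrac52\beta\theta^2\,\E_tD_t+2\delta+2\|\zeta\| .
\end{multline}

\emph{One epoch.} Put $\lambda=5\beta/(2n)$, and consider the convex function
\[
\Lambda(v,w)=H(w)-H(w^\circ)+\lambda\theta^2\|v-w^\circ\|^2 .
\]
Average~\eqref{eq:visit} over $t$. The terms $D_t$ telescope, and the second component of $\Psi_e$ is the average of the points $y^+$. By Jensen's inequality,
\begin{multline*}
\Lambda(P^n\Psi_e)\le(1-\theta)\big(H(w_{e-1})-H(w^\circ)\big)\\
+\lambda\theta^2\|v_{e-1}-w^\circ\|^2+2\delta+2\|\zeta\| .
\end{multline*}
Here $\E\|\zeta\|\le M^{-1/2}\le\nu$. Since $P^n\Psi_e\in\W^2$, the new state lies within $\sigma\|\xi_e\|$ of it, and $\E\sigma\|\xi_e\|\le\nu$. On $\W$, the function $H$ is $1$-Lipschitz and $\|\cdot-w^\circ\|^2$ is $4$-Lipschitz. Writing $\Delta_e=\E H(w_e)-H(w^\circ)\ge0$ and $R_e=\E\|v_e-w^\circ\|^2$, we conclude that
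\[
\frac{\Delta_e}{\theta_e^2}+\lambda R_e\le\frac{1-\theta_e}{\theta_e^2}\Delta_{e-1}+\lambda(R_{e-1}+4\nu)+\frac{2\delta+3\nu}{\theta_e^2}.
\]

\emph{All epochs.} With $\theta_0=2/3$, we have $(1-\theta_e)/\theta_e^2\le1/\theta_{e-1}^2$. Sum over $e$, and use $R_0\le1$, $T\nu\le1$ and $\theta_T\le\min\{\theta_e,2/T\}$:
\[
\Delta_T\le\frac{9\Delta_0}{T^2}+\frac{50}{\gamma nT^2}+\frac{32\gamma T}\tau+3T\nu .
\]
By~\eqref{eq:warm} and $F-\gamma/2\le H\le F$, we have $\Delta_0\le1/\sqrt n+\gamma/2$ and $\E F(w_T)-F^\star\le\Delta_T+\gamma/2$. Define
\[
\epsilon_0\triangleq\frac{\sqrt{1+T/\tau}}{T\sqrt n}=\gamma\Big(1+\frac T\tau\Big)=\frac1{\gamma nT^2}.
\]
The expected excess loss of the ideal process is then at most $(9+50+32+3)\epsilon_0=94\epsilon_0$.

\emph{The actual protocol.} By~\eqref{eq:params}, $n\le B+1$ and $T\le K$,
\[
\alpha^2\le2/\Gamma\le1/(2dn^2T^7).
\]
If $B\le m$, the plain average used in step 3 has mean squared error at most $4/M\le\alpha^2$, and the proof of Theorem~\ref{t:recycle} applies to it unchanged. The excess loss is a function of $Y_T$ with values in $[0,2]$. By Theorem~\ref{t:recycle}, passing from the ideal process to the actual one changes its expectation by at most
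\[
\frac{\alpha\sqrt T}\sigma\le\frac1{T\sqrt n}\le\epsilon_0 .
\]
The expected excess loss is thus at most
\[
95\epsilon_0\le\frac{95}{\sqrt n}\Big(\frac1T+\frac1{\sqrt{\tau T}}\Big).
\]
The lower bounds on $n$ and $T$ complete the proof.\hfill$\square$

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}
\noindent\emph{Construction.} We give two random instances, one for each term of~\eqref{eq:rate}. Let $k=\tau K+1$ in the first and $k=K+1$ in the second. Put
\[
N_0=2(B+1),\qquad a=\frac1{\sqrt{N_0k}},\qquad\eta=\frac a{2(k+1)} .
\]
Divide the coordinates into $N_0$ blocks, each made of $k$ groups of $d_0=\lfloor d/(N_0k)\rfloor$ coordinates, and ignore any remaining ones. Let $w^b$ be the part of $w$ in block $b$. Let $v_j^b$ be supported on group $j$ of block $b$, with independent uniform entries $\pm d_0^{-1/2}$. These vectors are independent and orthonormal. Within a block, write $x_j=\ip{v_j^b}{w}$ for $j\ge1$, and $x_0=a$.

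Each block has two devices, indexed by $p\in\{0,1\}$, with one datapoint each. Their losses are
\[
\tfrac12\max\{\varphi_p(w),\ 2\|w^b\|-3\}.
\]
In the first instance,
\[
\varphi_0=\varphi_1=\max\Big\{0,\ \max_{1\le j\le k}(a-x_j-j\eta)\Big\}.
\]
In the second, with $\ell_j=\max\{0,\,x_{j-1}-x_j-\eta\}$ for $1\le j\le k$,
\[
\varphi_p=\Big(\frac12\sum_{j\equiv p\ (\mathrm{mod}\ 2)}\ell_j^2\Big)^{1/2}.
\]
Each $\varphi_p$ is convex, nonnegative and $1$-Lipschitz. In the second instance, the last property holds because terms of equal parity involve disjoint pairs of indices. So Assumption~\ref{a:loss} holds. We use the subgradient of minimum norm, which depends only on the loss near the query. All losses vanish at the unit vector $a\sum_{b,j}v_j^b$, so $F^\star=0$.

\emph{Modified executions.} Fix a protocol and a block $b$. Consider the $i$-th query of a task in aggregation $\kappa$. Assign it level $t=(\kappa-1)\tau+i$ in the first instance and level $t=\kappa$ in the second. In the modified execution for $b$, a query of level $t$ to a device of block $b$ is answered after deleting all terms with $j>t$ from $\varphi_p$. This execution stops as soon as a point of block $b$ is to be offloaded. Other blocks are treated normally.

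Call an index $j$ \emph{unseen} for such a query in the following cases:
\begin{itemize}
\item in the first instance, when $j\ge t$;
\item in the second, when $j\ge t+1$, or when $j=t$ and $p\not\equiv t\pmod 2$.
\end{itemize}
In the modified execution, none of the answers available when the query is chosen involves $v_j^b$ for an unseen $j$. Likewise, the output does not depend on $v_k^b$.

For a vector $w$ independent of $v_j^b$ with $\|w^b\|\le4$, Hoeffding's inequality gives
\[
\Pr\big[|\ip{v_j^b}{w}|\ge\eta/2\big]\le2\exp(-d_0\eta^2/128).
\]
Take a union bound over the $N_0$ modified executions, their at most $MK\tau+1$ queries and outputs, and the $k$ indices. Since $\eta^{-2}=4N_0k(k+1)^2$ and $k\le2\tau K$, condition~\eqref{eq:dim} with $C'$ large enough gives an event of probability at least $1/2$ on which, in the modified execution for every $b$,
\begin{enumerate}
\item every query to block $b$ with $\|w^b\|\le4$ has $|x_j|<\eta/2$ for all unseen $j$;
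\item the output, if there is one, has $|x_k|<\eta/2$ in block $b$.
\end{enumerate}

\emph{The modified answers are correct on this event.} Both $\varphi_p$ and its truncations are at most $1+\|w^b\|$. If $\|w^b\|>4$, the true and truncated losses therefore both equal $\|w^b\|-3/2$ near the query. Suppose that $\|w^b\|\le4$. In the first instance, term $t$ strictly exceeds every deleted term. In the second, each deleted term of the queried device involves two unseen indices, so it vanishes near the query. In all cases, the two losses agree in a neighborhood of the query.

By induction over the queries, the real execution coincides with the modified execution for $b$ until the latter stops. On our event, the real output thus has $|x_k|<\eta/2$ in every block from which nothing was offloaded. These make up at least half of the blocks.

\emph{The remaining loss.} In such a block of the first instance, $\varphi_p(\hat w)\ge a-(k+1)\eta=a/2$, so both losses are at least $a/4$. All losses are nonnegative, and hence
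\[
\E F(\hat w)\ge\frac a{16}\ge\frac1{32\sqrt{(B+1)\tau K}} .
\]
In the second instance, $\sum_j\ell_j\ge a-x_k-k\eta\ge a/2$. The Cauchy--Schwarz inequality gives $\varphi_0+\varphi_1\ge a/(2\sqrt{2k})$, so the two losses average at least $a/(8\sqrt{2k})$. Hence
\[
\E F(\hat w)\ge\frac a{32\sqrt{2k}}\ge\frac1{128K\sqrt{B+1}} .
\]
Each bound holds for some fixed choice of the vectors $v_j^b$. The larger of the two is at least $\Phi/256$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{wang} S.~Wang, M.~Lee, S.~Hosseinalipour, R.~Morabito, M.~Chiang, and C.~G. Brinton, ``Device sampling for heterogeneous federated learning: Theory, algorithms, and implementation,'' in \emph{IEEE INFOCOM}, 2021, arXiv:2101.00787.
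\bibitem{nemirovski} A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol.~10, 1994.
\bibitem{graph} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' in \emph{NeurIPS}, 2018.
\bibitem{bubeck} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.
\bibitem{feldman} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.
\bibitem{amir} I.~Amir, T.~Koren, and R.~Livni, ``SGD generalizes better than GD (and regularization doesn't help),'' in \emph{COLT}, 2021.
\bibitem{tu} Y.~Tu, Y.~Ruan, S.~Wagle, C.~G. Brinton, and C.~Joe-Wong, ``Network-aware optimization of distributed learning for fog computing,'' in \emph{IEEE INFOCOM}, 2020.
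\bibitem{arjevani} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{NeurIPS}, 2018.
\bibitem{lan} G.~Lan, S.~Lee, and Y.~Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, vol.~180, 2020.
\bibitem{duchi} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~22, 2012.
\bibitem{carmon} Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T. Lee, D.~Liu, A.~Sidford, and K.~Tian, ``ReSQueing parallel and private stochastic convex optimization,'' in \emph{IEEE FOCS}, 2023.
\bibitem{novoselov} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov, ``The minimax complexity of federated optimization under interpolation: The role of oracle models,'' arXiv:2610.38354, 2026.
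\bibitem{rwang} R.~Wang, ``Hessian-similar optimization with capped participation: Lower bounds and virtual masters,'' arXiv:2610.33835, 2026.
\bibitem{hendrikx} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e, ``Statistically preconditioned accelerated gradient method for distributed optimization,'' in \emph{ICML}, 2020.
\bibitem{lee} J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang, ``Distributed stochastic variance reduced gradient methods by sampling extra data with replacement,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.
\bibitem{jin} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang, ``Reusing samples in variance reduction,'' arXiv preprint, 2025.
\bibitem{robins} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart, ``Higher order influence functions and minimax estimation of nonlinear functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.
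\bibitem{kuo} F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski, and H.~Wo\'zniakowski, ``Liberating the dimension,'' \emph{J. Complexity}, vol.~26, 2010.
\bibitem{efron} B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, 1981.
\bibitem{lions} J.-L. Lions, Y.~Maday, and G.~Turinici, ``R\'esolution d'EDP par un sch\'ema en temps `parar\'eel','' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~332, 2001.
\bibitem{zhou} K.~Zhou, F.~Shang, and J.~Cheng, ``A simple stochastic variance reduced algorithm with fast convergence rates,'' in \emph{ICML}, 2018.
\bibitem{devolder} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol.~146, 2014.
\bibitem{bach} F.~Bach, ``Duality between subgradient and conditional gradient methods,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{ws} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
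\end{thebibliography}
\end{document}
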